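# EXACT CODERIVATIVES OF FRONTIER MAPS IN SMOOTH MULTIOBJECTIVE OPTIMIZATION UNDER TRANSVERSALITY AND SECOND-ORDER SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute coderivatives of frontier maps, in dual interior directions, for nonconvex parametric multiobjective problems whose efficient solutions may have no Lipschitzian selection. The data are $C^2$, the parameter and decision spaces are Banach, the criterion and constraint spaces are finite-dimensional, and the ordering cone is closed, convex and pointed. Approximate solutions are assumed to accumulate at finitely many solutions, and the graph of the image map is locally closed. Under a classical second-order sufficient condition at each solution and a transversality condition on the parametrization, the coderivative is generated exactly by the multipliers whose Lagrangian Hessian has Morse index at most an explicit threshold. For finite-dimensional $C^\infty$ programs with a polyhedral order, transversality holds generically at all points, for any number of parameters. The second-order condition cannot be weakened to quadratic growth.

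*Key words and phrases:* Parametric multiobjective optimization, Frontier maps, Generalized order optimality, Coderivatives, Morse index, Transversality.

## 1. INTRODUCTION

This paper studies the sensitivity of efficient values in the family of problems

$$\text{minimize}_\Theta\ f(x,y)\quad\text{subject to}\quad y\in G(x).\tag{1.1}$$

Here $f:X\times Y\to Z$, $G:X\rightrightarrows Y$, $x$ is a parameter, and $\Theta\subset Z$ is an ordering cone. With the *image map* $\Sigma(x):=f(x,G(x))$ we associate the *profile map* $\mathcal E(x):=\Sigma(x)+\Theta$ and two *frontier maps*:

$$\mathcal F(x):=\{z\in\Sigma(x)\mid z\notin\operatorname{int}[(\Sigma(x)\cap U)+\Theta]\text{ for some neighborhood }U\text{ of }z\},$$

$$\mathcal P(x):=\{z\in\Sigma(x)\mid \Sigma(x)\cap(z-\Theta)=\{z\}\}.$$

The first corresponds to *generalized order optimality* as in Huy, Mordukhovich and Yao [11, Definition 3.1], with the sign of $\Theta$ chosen so that efficiency means minimization. The second is the *Pareto frontier*.

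For a strictly differentiable cost and dual interior directions $z^*$, the main results of [11], Theorems 3.3 and 3.4, state the estimate

$$D^*\mathcal F(\bar x,\bar z)(z^*)\subset\nabla_xf(\bar x,\bar y)^*z^*+D^*G(\bar x,\bar y)\big(\nabla_yf(\bar x,\bar y)^*z^*\big)\tag{1.2}$$

under a domination property, and equality when $G$ is regular and the solution map has an upper Lipschitzian selection. First-order results of this kind were developed in [6, 20, 21] and, for bilevel programming, in [10, 13]. The precise formulas known to us rest on convexity [1], on selection-type conditions [6, 9, 16], or on other assumptions that make the first-order expression exact. At degenerate solutions of nonconvex problems that expression can be too large.

Our *main goal* is to find the coderivative in this situation. Let the constraints be $h(x,y)\in-K$, and let $r$ be the corank of $\nabla_y(f,h)$ at a solution. Theorem 4.3 shows that a multiplier contributes to the coderivative *if and only if* its Lagrangian Hessian has Morse index at most $\max\{r-2,0\}$ on the kernel of $\nabla_y(f,h)$. There is one exception: for $\mathcal F$ the threshold is $r-1$ when there are only equality constraints and $\dim Y+1$ equals the total number of criteria and constraints. Several solutions contribute the union of their sets. For $\mathcal E$ the formula holds in all directions.

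The theorem assumes $C^2$ data, finite-dimensional criterion and constraint spaces, a convex ordering cone, the localization and closedness condition (A1), second-order sufficiency (S), and transversality (T). This class is narrower than the one considered in [11]. Within it, no domination property, Asplund property or Lipschitzian selection is assumed, and (T) is generic for smooth nonlinear programs with polyhedral orders (Theorem 5.1).

Some of the ideas have a history. Rockafellar [18] and Gollan [7] used higher-order conditions to reduce the multiplier sets in estimates for scalar marginal functions. Arutyunov [2] proved that a minimizer has *some* multiplier whose Hessian is nonnegative on a subspace of bounded codimension, and [3, 4] sharpen that bound at abnormal points. A related eigenvalue bound for global minimizers with two quadratic constraints is due to Yuan [22]. The upper estimates in Section 3 belong to this line of work. Jet transversality in parametric optimization is familiar from [12]. Our principal contribution is the converse inclusion and the resulting *equality*, for both notions of frontier and a fixed parametrization.

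Section 2 fixes the notation and assumptions. Section 3 proves the upper estimates, and Section 4 the precise formulas. Section 5 treats generic functional constraints, shows that the assumptions matter, and ends with Lipschitzian stability.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

Throughout, $X$ and $Y$ are Banach spaces, $Z$ is Euclidean, and $\Theta\ne\{0\}$ is a closed convex pointed cone. We write $C^+$ for the positive dual of a cone $C$. The *dual interior directions* form the set $\Theta^*_>:=\operatorname{int}\Theta^+$.

For $u\in\Omega$ and $\varepsilon\ge0$ put

$$\widehat N_\varepsilon(u;\Omega):=\Big\{u^*\ \Big|\ \limsup_{\Omega\ni u'\to u}\frac{\langle u^*,u'-u\rangle}{\|u'-u\|}\le\varepsilon\Big\},\qquad \widehat N:=\widehat N_0,$$

and let these sets be empty for $u\notin\Omega$. We denote by $N$ the limiting normal cone [15], and give $X\times Z$ the sum norm. For $F:X\rightrightarrows Z$, the inclusion $x^*\in D^*F(\bar x,\bar z)(z^*)$ means that there are $\varepsilon_k\downarrow0$, $(x_k,z_k)\to(\bar x,\bar z)$, $x_k^*\xrightarrow{w^*}x^*$ and $z_k^*\to z^*$ with

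$$(x_k^*,-z_k^*)\in\widehat N_{\varepsilon_k}((x_k,z_k);\operatorname{gph}F).$$

Since $\dim Z<\infty$, this is both the normal and the mixed coderivative.

Fix $(\bar x,\bar z)$. The following are *standing assumptions*.

**(A1)** The graph of $\Sigma$ is closed around $(\bar x,\bar z)$. There are distinct points $\bar y_1,\dots,\bar y_s\in G(\bar x)$ with $f(\bar x,\bar y_i)=\bar z$ such that

$$\big[x_k\to\bar x,\ y_k\in G(x_k),\ \operatorname{dist}(f(x_k,y_k),\bar z-\Theta)\to0\big]\Longrightarrow\min_i\|y_k-\bar y_i\|\to0.$$

**(A2)** Around each $(\bar x,\bar y_i)$ the cost $f$ is $C^2$, and $\operatorname{gph}G$ is described by $h_i(x,y)\in-K_i$. Here $h_i$ is a $C^2$ mapping into a Euclidean space $W_i$, and $K_i\subset W_i$ is closed.

In particular $\bar z\in\mathcal P(\bar x)$. When working at one solution we omit the index $i$ and put

$$V:=Z\times W,\quad\Phi:=(f,h),\quad\bar w:=h(\bar x,\bar y),\quad A:=\nabla_y\Phi(\bar x,\bar y),\quad r:=\operatorname{codim}\operatorname{im}A,$$

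$$M:=\{\mu=(z^*,\lambda)\in\Theta^+\times N(\bar w;-K)\mid A^*\mu=0\},\qquad q_\mu(v):=\langle\mu,\nabla^2_{yy}\Phi(\bar x,\bar y)(v,v)\rangle.$$

The *Morse index* $\operatorname{ind}\mu$ is the supremum of the dimensions of subspaces of $\ker A$ on which $q_\mu$ is negative definite. Define

$$\mathcal M_i(z^*;j):=\{\nabla_x\Phi_i(\bar x,\bar y_i)^*\mu\mid\mu=(z^*,\lambda)\in M_i,\ \operatorname{ind}\mu\le j\}.$$

If $\nabla h(\bar x,\bar y)$ is surjective and $z^*\in\Theta^+$, then $\mathcal M(z^*;\infty)$ is the right-hand side of (1.2); see [11, (4.5)].

Call $\bar y$ *exceptional* if $\dim Y=\dim V-1$ and there is no $w\ne0$ with $K+\mathbb R_+w\subset K$. The two thresholds are

$$\kappa:=\max\{r-2,0\},\qquad\widetilde\kappa:=\begin{cases}r-1&\text{if }\bar y\text{ is exceptional},\\ \kappa&\text{otherwise}.\end{cases}$$

We use three conditions at a solution.

**(Q)** $N(\bar w;-K)\cap\ker\nabla h(\bar x,\bar y)^*=\{0\}$.

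**(R)** $\operatorname{int}\Theta\neq\emptyset$, and $\operatorname{dist}(y,G(\bar x))\le\ell\operatorname{dist}(h(\bar x,y),-K)$ for some $\ell$ and all $y$ near $\bar y$.

**(S)** $K$ is a pointed convex cone and $\bar w=0$. With $P:=\Theta\times K$, there are $\sigma,c>0$ and $\bar\mu=(\bar z^*,\bar\lambda)\in M$ such that $\bar z^*$ does not vanish identically on $\Theta$ and

$$q_{\bar\mu}(v)+\sigma\operatorname{dist}(Av,-P)^2\ge c\|v\|^2\quad\text{for all }v\in Y.\tag{2.1}$$

If $\dim Y<\infty$, then (2.1) holds for some $\sigma,c>0$ exactly when $q_{\bar\mu}$ is positive on the nonzero vectors of the critical cone $\{v\mid Av\in-P\}$. This is the classical second-order sufficient condition. The normalization of $K$ and $\bar w$ in (S) is reached by dropping inactive inequalities or, for semidefinite and second-order cone constraints, by cone reduction [5, Section 3.4.4].

We also use the general homotopy invariance of the Brouwer degree [14]. Let $\mathcal U\subset\mathbb R^n\times[0,\rho]$ be bounded and relatively open, and let $g:\overline{\mathcal U}\to\mathbb R^n$ be continuous with no zero on the relative boundary of $\mathcal U$. Then $\deg(g(\cdot,\tau),\mathcal U_\tau,0)$ does not depend on $\tau$, where $\mathcal U_\tau$ is the slice at $\tau$.

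## 3. UPPER ESTIMATES FOR CODERIVATIVES OF FRONTIER MAPS

We first replace the frontier maps by the image and profile maps. The passage to the profile map follows the scheme of [11, Lemma 3.2] and [21], with (A1) supplying the domination needed.

**Lemma 3.1.** (frontier maps in dual interior directions). *For all $z^*\in\Theta^*_>$,*

$$D^*\mathcal F(\bar x,\bar z)(z^*)=D^*\Sigma(\bar x,\bar z)(z^*),\qquad D^*\mathcal P(\bar x,\bar z)(z^*)=D^*\mathcal E(\bar x,\bar z)(z^*).$$

*Proof.* Let $(x,z)$ be close to $(\bar x,\bar z)$, and let $\langle z^*,\theta\rangle\ge\alpha\|\theta\|$ on $\Theta$ with $\alpha>\varepsilon$. It suffices to show that $(x^*,-z^*)$ is an $\varepsilon$-normal at $(x,z)$ to $\operatorname{gph}\mathcal F$ if and only if it is one to $\operatorname{gph}\Sigma$, and likewise for $\mathcal P$ and $\mathcal E$. Observe that a set with such an $\varepsilon$-normal contains no point $(x,z-\theta)$ with small $\theta\in\Theta\setminus\{0\}$.

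Call $z\in\Sigma(x)$ *locally minimal* if it is isolated in $\Sigma(x)\cap(z-\Theta)$. Then $z\in\mathcal F(x)$, because $z-\theta\notin(\Sigma(x)\cap U)+\Theta$ for a small neighborhood $U$ and all $\theta\in\Theta\setminus\{0\}$. By the observation, an $\varepsilon$-normal to $\operatorname{gph}\Sigma$ forces $z\in\mathcal F(x)$, and an $\varepsilon$-normal to $\operatorname{gph}\mathcal E$ forces $z\in\mathcal P(x)$. The "if" parts follow by inclusion of graphs.

Now let $(x^*,-z^*)$ be an $\varepsilon$-normal to $\operatorname{gph}\mathcal F$, and take an open $U$ from the definition of $\mathcal F(x)$. The set $\operatorname{int}[(\Sigma(x)\cap U)+\Theta]$ is stable under adding elements of $\Theta$. Hence $\Sigma(x)\cap U\cap(z-\Theta)\subset\mathcal F(x)$. The observation then gives a small closed ball $B$ around $z$ with $\Sigma(x)\cap(z-\Theta)\cap B=\{z\}$.

Let $(x_j,z_j)\to(x,z)$ in $\operatorname{gph}\Sigma$, and let $z_j'$ minimize $z^*$ on the compact set $\Sigma(x_j)\cap(z_j-\Theta)\cap B$. Closedness of the graph gives $z_j'\to z$. For large $j$ the point $z_j'$ is therefore locally minimal, so $z_j'\in\mathcal F(x_j)$. For $\varepsilon<\varepsilon'<\alpha$ and large $j$,

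$$\begin{aligned}\langle x^*,x_j-x\rangle-\langle z^*,z_j-z\rangle&\le\varepsilon'(\|x_j-x\|+\|z_j'-z\|)-\alpha\|z_j-z_j'\|\\&\le\varepsilon'(\|x_j-x\|+\|z_j-z\|).\end{aligned}$$

Thus we have an $\varepsilon$-normal to $\operatorname{gph}\Sigma$.

For $\mathcal P$ and $\mathcal E$, repeat the last argument without $B$. By (A1), the nonempty sets $\Sigma(x_j)\cap(z_j-\Theta)$ lie in a small ball around $\bar z$, where closedness applies. The minimizers $z_j'$ belong to $\mathcal P(x_j)$ and converge to $z$. ∎

**Lemma 3.2.** (limits of normals to smooth images). *Let $Y'$ and $V$ be finite-dimensional, let $B\subset Y'$ be a closed ball around $0$, and let $d\in V$. Let $\Psi_k\to\Psi$ in $C^2(B;V)$ with $\Psi_k(0)=0$. Put $A:=\nabla\Psi(0)$ and $r:=\operatorname{codim}\operatorname{im}A$. Suppose that*

$$-\mu_k\in\widehat N(0;\Psi_k(B)+\mathbb R_+d),\qquad\mu_k\to\mu\neq0,$$

*and put $q(v):=\langle\mu,\nabla^2\Psi(0)(v,v)\rangle$.*

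(i) *The index of $q$ on $\ker A$ is at most $r-1$.*

(ii) *Let $r\ge2$, and let $d\ne0$ or $\dim Y'\ge\dim V$. Then this index is at most $r-2$, provided that some $e\in V$ with $\langle\mu,e\rangle>0$ satisfies*

$$\nabla^2\Psi(0)(v,v)+e\notin\operatorname{im}A\quad\text{for all }v\in\ker A\setminus\{0\},\tag{3.1}$$

$$\big[\Psi(b)+\tau d\in-\mathbb R_+e,\ \tau\ge0\big]\Longrightarrow\big[b=0,\ \tau d=0\big]\quad\text{for small }b.\tag{3.2}$$

*Proof.* Put $A_k:=\nabla\Psi_k(0)$. Testing the normal inequality along $t\mapsto\Psi_k(tb)$ gives

$$A_k^*\mu_k=0,\qquad\langle\mu_k,\nabla^2\Psi_k(0)(b,b)\rangle\ge0\quad\text{for }b\in\ker A_k.\tag{3.3}$$

Let $q$ be negative definite on a subspace $H\subset\ker A$. Let $Y_1$ be a complement of $\ker A$, and put $E:=H\oplus Y_1$.

If $\dim H=r$, then $\dim E=\dim V>\operatorname{rank}A_k$ for large $k$. So there are unit vectors $b_k\in E\cap\ker A_k$. Any cluster point $b$ lies in $H$ and satisfies $q(b)\ge0$. This contradiction proves (i).

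For (ii), suppose that $\dim H=r-1$. Let $\pi:V\to V/\mathbb Re$ be the quotient map, whose target has the same dimension as $E$. Put $O:=\{v+u\mid v\in H,\ u\in Y_1,\ \|v\|<\rho,\ \|u\|<\rho\}$, with $\rho>0$ small.

*Step 1: the zeros of $\pi\Psi_k$ in $\overline O$.* Since $A^*\mu=0$ and $\langle\mu,e\rangle>0$, the map $\pi$ is injective on $\operatorname{im}A$. Hence $\ker(\pi A|_E)=H$. By compactness there are $\eta,\gamma>0$ such that $q(b)\le-4\gamma\|b\|^2$ whenever $b\in E$ and $\|\pi Ab\|\le\eta\|b\|$.

For small $\rho$ and large $k$ we have $\|\pi\nabla\Psi_k-\pi A\|\le\eta$ on $\overline O$, and the forms $\langle\mu_k,\nabla^2\Psi_k\rangle$ differ from $q$ there by at most $2\gamma\|\cdot\|^2$. Taylor's formula and (3.3) yield

$$\big[b\in\overline O,\ \pi\Psi_k(b)=0\big]\Longrightarrow\langle\mu_k,\Psi_k(b)\rangle\le-\gamma\|b\|^2.\tag{3.4}$$

Moreover, $\pi A_k|_E$ is invertible. Indeed, $\pi A_kb=0$ and $A_k^*\mu_k=0$ give $A_kb=0$. Then (3.3) and the same estimates give $0\le-2\gamma\|b\|^2$. So the origin is an isolated zero of $\pi\Psi_k|_E$, of local degree $\pm1$.

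*Step 2: the total degree is even.* Put $g(v+u):=\pi\big(Au+\frac12\nabla^2\Psi(0)(v,v)\big)$. If $g(v+u)=0$ with $v\ne0$, then $Au+\frac12\nabla^2\Psi(0)(v,v)=\alpha e$. Applying $\mu$ shows that $\alpha<0$, and rescaling $v$ contradicts (3.1). Thus $g$ vanishes only at $0$.

Since $g(tv+t^2u)=t^2g(v+u)$, we get $\|g(v+u)\|\ge c_0(\|u\|+\|v\|^2)$ for some $c_0>0$. Also $\pi\Psi-g=o(\|u\|+\|v\|^2)$ on $E$. Hence $\deg(\pi\Psi_k,O,0)=\deg(g,O,0)$ for small $\rho$ and large $k$.

The involution $v+u\mapsto-v+u$ preserves $O$ and $g$. Its fixed set is mapped into $\pi AY_1$, which is a proper subspace because $r\ge2$. A small regular value of $g$ outside this subspace has an even number of preimages. So the degree is even.

*Step 3: continuation.* For $(b,\tau)\in\overline O\times[0,\rho]$ define

$$\Xi_k(b,\tau):=\begin{cases}\Psi_k(b)+\tau d&\text{if }d\ne0,\\ \Psi_k(b+\tau b_0)&\text{if }d=0,\end{cases}$$

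where $b_0\in Y'\setminus E$ is a unit vector. By (3.2) and uniform convergence, for large $k$ the map $\Xi_k$ omits the ray $-\mathbb R_+e$ on the compact set

$$(\partial O\times[0,\rho])\cup(\overline O\times\{\rho\}).$$

Fix such a $k$. The normal inequality shows that $-\alpha e$ is not a value of $\Xi_k$ for all small $\alpha>0$. By Step 1 we may take $\alpha$ so small that every nonzero zero $b\in\overline O$ of $\pi\Psi_k$ satisfies $\langle\mu_k,\Psi_k(b)+\alpha e\rangle<0$. Put

$$\mathcal U:=\{(b,\tau)\in O\times[0,\rho]\mid\langle\mu_k,\Xi_k(b,\tau)+\alpha e\rangle<0\}.$$

At a zero of $\pi\Xi_k$ on the relative boundary of $\mathcal U$, either $\Xi_k=-\alpha e$, or $b\in\partial O$ and $\Xi_k\in-\mathbb R_+e$. Both are excluded, so the degree of $\pi\Xi_k(\cdot,\tau)$ on $\mathcal U_\tau$ is constant.

At $\tau=\rho$ there are no zeros, and the degree is $0$. The slice $\mathcal U_0$ contains all zeros of $\pi\Psi_k$ in $O$ except the origin, so by Steps 1 and 2 its degree is odd. This contradiction proves (ii). ∎

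**Theorem 3.3.** (upper estimates for coderivatives of frontier maps). *Assume* (A1), (A2), *and* (Q) *at each $\bar y_i$.*

(i) *For $z^*\in\Theta^*_>$, both $D^*\mathcal F(\bar x,\bar z)(z^*)$ and $D^*\mathcal P(\bar x,\bar z)(z^*)$ are contained in $\bigcup_i\mathcal M_i(z^*;r_i-1)$.*

(ii) *If each $\bar y_i$ satisfies* (R) *or* (S), *then for $z^*\in\Theta^*_>$,*

$$D^*\mathcal F(\bar x,\bar z)(z^*)\subset\bigcup_i\mathcal M_i(z^*;\widetilde\kappa_i),\qquad D^*\mathcal P(\bar x,\bar z)(z^*)\subset\bigcup_i\mathcal M_i(z^*;\kappa_i).$$

(iii) *If each $\bar y_i$ satisfies* (S), *then $D^*\mathcal E(\bar x,\bar z)(z^*)\subset\bigcup_i\mathcal M_i(z^*;\kappa_i)$ for all $z^*\in Z^*$.*

*Proof.* By Lemma 3.1 we may work with $\mathcal D:=\Sigma+\Theta_0$, where $\Theta_0$ is $\{0\}$ or $\Theta$. Take $x^*\in D^*\mathcal D(\bar x,\bar z)(z^*)$ with its defining sequences, and choose $y_k\in G(x_k)$ with $z_k\in f(x_k,y_k)+\Theta_0$. By (A1) we may assume that $y_k$ converges to one solution $\bar y$. Fix $\rho_0>0$ so that (A2) applies on the product of the closed $2\rho_0$-balls around $\bar x$ and $\bar y$, and the second ball contains no other solution.

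*Step 1: finite-dimensional reduction.* Call finite-dimensional subspaces $X'\subset X$, $Y'\subset Y$ *admissible* if

$$AY'=AY,\qquad\nabla h(\bar x,\bar y)(X'\times Y')=\operatorname{im}\nabla h(\bar x,\bar y),\qquad\dim Y'\ge\min\{\dim Y,\dim V\}.$$

For such a pair and large $k$, consider the closed set

$$E_k:=\{(a,\Phi(x_k+a,y_k+b)+(\theta,\omega))\mid a\in X',\ b\in Y',\ \|a\|,\|b\|\le\rho_0,\ \theta\in\Theta_0,\ \omega\in K\}.$$

Write its points as $(p,w)$ with $p\in X'\times Z$ and $w\in W$. Put $p_k:=(0,z_k)$ and $p_k^*:=(x_k^*|_{X'},-z_k^*)$, and use Euclidean norms $|\cdot|$.

The slice $w=0$ of $E_k$ is contained in $\operatorname{gph}\mathcal D-(x_k,0)$. Hence there are $\delta_k\to0$ such that $p_k$ is a strict local minimizer of $-\langle p_k^*,p-p_k\rangle+\delta_k|p-p_k|$ on that slice. Minimize

$$-\langle p_k^*,p-p_k\rangle+\delta_k(|p-p_k|^2+n^{-2})^{1/2}+n|w|^2$$

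over the points of $E_k$ with $p$ in a small closed ball around $p_k$. As $n\to\infty$ the minimizers tend to $(p_k,0)$. At them $E_k$ has Fréchet normals whose $p$-component is within $\delta_k$ of $p_k^*$.

Any cluster point $b^{(k)}$ of the corresponding vectors $b$ satisfies $y_k+b^{(k)}\in G(x_k)$ and $f(x_k,y_k+b^{(k)})\in z_k-\Theta$. So $b^{(k)}\to0$ by (A1). A diagonal choice gives points of $E_k$, represented by $(a_k,b_k,\theta_k,\omega_k)$ with $(a_k,b_k)\to0$ and $\omega_k\to-\bar w$, at which there are Fréchet normals

$$(a_k^*,-\mu_k),\qquad\mu_k=(\zeta_k^*,\lambda_k),\qquad a_k^*\to x^*|_{X'},\qquad\zeta_k^*\to z^*.$$

Put $(x_k',y_k'):=(x_k+a_k,y_k+b_k)$. Varying $a,b,\theta,\omega$ gives

$$\nabla\Phi(x_k',y_k')^*\mu_k=(a_k^*,0)\text{ on }X'\times Y',\qquad\zeta_k^*\in\Theta_0^+,\qquad\lambda_k\in\widehat N(-\omega_k;-K).$$

By (Q) and admissibility, $\{\lambda_k\}$ is bounded. Along a subsequence, $\mu_k\to\mu=(z^*,\lambda)\in M$, with $\nabla_x\Phi(\bar x,\bar y)^*\mu=x^*$ on $X'$.

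*Step 2: the index on $Y'$.* If $\mu=0$, which can occur only in (iii), the index is zero. Otherwise apply Lemma 3.2 to

$$\Psi_k(b):=\Phi(x_k',y_k'+b)-\Phi(x_k',y_k').$$

Take $d:=(\theta,0)$ with $\theta\in\Theta\setminus\{0\}$ if $\mathcal D=\mathcal E$. If $\mathcal D=\Sigma$, take $d:=(0,w)$ with $w\neq0$ and $K+\mathbb R_+w\subset K$ when such a $w$ exists, and $d:=0$ otherwise.

Part (i) of the lemma gives the bound $r-1$. This settles assertion (i), the case $r=1$, and the exceptional case for $\Sigma$. If $\dim Y\le\dim V-2$, then $\dim\ker A\le r-2$ and there is nothing to prove. In all remaining cases part (ii) of the lemma applies, once $e$ is found.

Under (R), take $e:=(\theta_0,0)$ with $\theta_0\in\operatorname{int}\Theta$. If the premise of (3.2) holds, then $\bar y+b$ is feasible with cost in $\bar z-\Theta$. So $b=0$ by (A1), and $\tau d=0$ follows from the choice of $d$. If (3.1) failed, there would be $v\in\ker A$ and $u$ with

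$$\Phi(\bar x,\bar y+tv+\tfrac12t^2u)=(\bar z,\bar w)-\tfrac12t^2e+o(t^2).$$

The error bound would then give feasible points with cost in $\bar z-\operatorname{int}\Theta$, contrary to $\bar z\in\mathcal P(\bar x)$.

Under (S) we have $\mu\in P^+$ and $-\bar\mu\notin P^+$, so $\mu$ is not a negative multiple of $\bar\mu$. Choose $e$ with $\langle\mu,e\rangle>0$ and $\langle\bar\mu,e\rangle\ge0$. Then (3.1) holds because $q_{\bar\mu}>0$ on $\ker A\setminus\{0\}$.

To check (3.2), let $\Psi(b)=-\tau d-\alpha e$ with $\tau,\alpha\ge0$, and note that $d\in P$. Applying $\mu$ gives $\alpha=O(\|b\|^2)$, whence $\operatorname{dist}(Ab,-P)=O(\|b\|^2)$. By (2.1),

$$0\ge\langle\bar\mu,\Psi(b)\rangle\ge\tfrac c2\|b\|^2-o(\|b\|^2).$$

Thus $b=0$ if $b$ is small. Applying $\mu$ once more gives $\alpha=0$, and then $\tau d=0$.

*Step 3: one multiplier for all subspaces.* For an admissible pair, consider all $\lambda$ such that $\mu=(z^*,\lambda)\in M$ represents $x^*$ on $X'$ and obeys the required index bound on $\ker A\cap Y'$. This set is nonempty by Steps 1 and 2. It is bounded by (Q), and closed because the index is lower semicontinuous. These compact sets decrease as the admissible pairs increase, so they have a common point. It represents $x^*$ on $X$ and obeys the bound on $\ker A$. ∎

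## 4. PRECISE FORMULAS FOR CODERIVATIVES OF FRONTIER MAPS

Assume (S) at each $\bar y_i$. Then $M_i$ is a convex subcone of $P_i^+$. By [17, Theorem 18.2], exactly one face $F_i$ of $P_i^+$ satisfies $\operatorname{ri}M_i\subset\operatorname{ri}F_i$. Put

$$L_i:=\operatorname{span}F_i,\qquad\mathcal R_i:=\{R\in\mathcal L(V_i)\mid R^*L_i\subset L_i\}.$$

**Definition 4.1.** (transversal parametrizations). Condition **(T)** holds if the $C^1$ mapping

$$\Gamma\big(x,z,(y_i,R_i,S_i)_{i=1}^s\big):=\Big(\Phi_i(x,y_i)-(z,0),\ (I+R_i)\nabla_y\Phi_i(x,y_i)(I+S_i)\Big)_{i=1}^s,$$

with $R_i\in\mathcal R_i$ and $S_i\in\mathcal L(Y)$, has a surjective derivative at $(\bar x,\bar z,(\bar y_i,0,0)_{i=1}^s)$.

For $s=1$, condition (T) holds if the parameter includes all affine perturbations of $f$ and $h$. The operators $R_i$ and $S_i$ make it much weaker than that, as Theorem 5.1 will show.

The next lemma is a uniform version of the usual growth estimate under second-order sufficiency; compare [5].

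**Lemma 4.2.** (uniform growth). *Let $P_0:=\Theta_0\times K$, where $\Theta_0$ is $\{0\}$ or $\Theta$ and $K$ is a closed convex cone. Let $\Phi$ be $C^2$ around $(x_0,y_0)$, and suppose that for all $v\in Y$,*

$$\langle\mu_0,\nabla_{yy}^2\Phi(x_0,y_0)(v,v)\rangle+\sigma\operatorname{dist}(\nabla_y\Phi(x_0,y_0)v,-P_0)^2\ge c\|v\|^2\tag{4.1}$$

*with $\sigma,c>0$. Then there are a neighborhood $U$ of $(x_0,y_0)$ and a constant $C$ with the following property. Let $(x',y')\in U$ with $\Phi(x',y')=(z',0)$. Let $\mu'=(\zeta^*,\lambda')\in P_0^+$ be sufficiently close to $\mu_0$, with $\nabla_y\Phi(x',y')^*\mu'=0$. Then*

$$\langle\zeta^*,z-z'\rangle-\langle\nabla_x\Phi(x',y')^*\mu',x-x'\rangle\ge\tfrac c4\|y-y'\|^2-C(\|x-x'\|+\|z-z'\|)^2\tag{4.2}$$

*whenever $(x,y)\in U$ and $\Phi(x,y)\in(z,0)-P_0$.*

*Proof.* Put $a:=x-x'$, $v:=y-y'$ and $\Delta:=\Phi(x,y)-\Phi(x',y')\in(z-z',0)-P_0$. Let $q_0$ be the quadratic form in (4.1), and fix $\eta>0$. For a small convex $U$ and $\mu'$ near $\mu_0$, Taylor's formula gives

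$$\langle\zeta^*,z-z'\rangle\ge\langle\mu',\Delta\rangle\ge\langle\nabla_x\Phi(x',y')^*\mu',a\rangle+\tfrac12q_0(v)-\eta\|v\|^2-C_1\|a\|(\|a\|+\|v\|),$$

$$\operatorname{dist}(\nabla_y\Phi(x_0,y_0)v,-P_0)\le\|z-z'\|+\eta\|v\|+C_1\|a\|.$$

By (4.1) and the second inequality, $q_0(v)\ge(c-2\sigma\eta^2)\|v\|^2-C_2(\|a\|+\|z-z'\|)^2$. Insert this into the first inequality, use $C_1\|a\|\|v\|\le\eta\|v\|^2+C_3\|a\|^2$, and take $\eta$ small. ∎

We now come to the main result.

**Theorem 4.3.** (exact coderivatives of frontier maps). *Assume* (A1), (A2), (S) *at each $\bar y_i$, and* (T). *Then for all $z^*\in\Theta^*_>$,*

$$D^*\mathcal F(\bar x,\bar z)(z^*)=\bigcup_{i=1}^s\mathcal M_i(z^*;\widetilde\kappa_i),\qquad D^*\mathcal P(\bar x,\bar z)(z^*)=\bigcup_{i=1}^s\mathcal M_i(z^*;\kappa_i).\tag{4.3}$$

*Furthermore, for all $z^*\in Z^*$,*

$$D^*\mathcal E(\bar x,\bar z)(z^*)=\bigcup_{i=1}^s\mathcal M_i(z^*;\kappa_i).\tag{4.4}$$

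*Proof.* Condition (T) makes each $\nabla h_i(\bar x,\bar y_i)$ surjective. So (Q) holds, and Theorem 3.3 gives the inclusions "$\subset$".

For the converse, let $\mathcal D$ be $\Sigma$ or $\mathcal E$. Denote by $\mathcal N(\mathcal D)$ the set of *norm* limits of Fréchet normals to $\operatorname{gph}\mathcal D$ at points tending to $(\bar x,\bar z)$. This set is norm closed. Consider the solution $\bar y_1$, omit its index, and take $\mu=(z^*,\lambda)\in M$. By Lemma 3.1 it suffices to prove that

$$(\nabla_x\Phi(\bar x,\bar y)^*\mu,-z^*)\in\mathcal N(\mathcal D)\tag{4.5}$$

for both maps $\mathcal D$ if $\operatorname{ind}\mu\le\kappa$, and for $\mathcal D=\Sigma$ if $\kappa<\operatorname{ind}\mu\le\widetilde\kappa$.

Condition (S) is stable under small changes of the multiplier within $M_i$, so we may assume $\bar\mu_i\in\operatorname{ri}M_i$ for all $i$. Fix $\theta\in\operatorname{ri}\Theta$. Then $\langle\bar z_i^*,\theta\rangle>0$ for all $i$.

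*Step 1: perturbing the derivative.* We construct operators $B_t\to A$ and functionals $\mu_t\to\mu$, as $t\downarrow0$, together with a fixed functional $\widehat\mu$, such that

$$B_t^*\mu_t=B_t^*\widehat\mu=0.\tag{4.6}$$

Suppose first that $j:=\operatorname{ind}\mu\le\kappa$. Take a maximal negative definite subspace for $q_\mu$ in $\ker A$. Its $q_\mu$-orthogonal complement in $\ker A$ has the form

$$Y_+=\{v\in\ker A\mid\ell_1(v)=\dots=\ell_j(v)=0\},\qquad\ell_l\in Y^*,$$

and $q_\mu\ge0$ on $Y_+$. Since $\mathcal N(\mathcal D)$ is closed, we may replace $\mu$ by $\mu+\varepsilon\bar\mu$ with small $\varepsilon>0$. Thus we assume that $\mu\in\operatorname{ri}M$, that $\langle z^*,\theta\rangle>0$, and that $q_\mu$ is coercive on $Y_+$. Put $\widehat\mu:=\bar\mu$ and $\Theta_0:=\Theta$.

*Case 1: $\mu$ and $\bar\mu$ are linearly dependent.* Then $\mu$ is a positive multiple of $\bar\mu$. Take $B_t:=A$ and $\mu_t:=\mu$.

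*Case 2: $\mu$ and $\bar\mu$ are linearly independent.* Then $r\ge2$ and $j\le r-2$. So there are $p_0,\dots,p_j\in\ker\bar\mu$, linearly independent modulo $\operatorname{im}A$, with $\langle\mu,p_0\rangle=1$ and $\langle\mu,p_l\rangle=0$ for $l\ge1$. Since $P$ is pointed, we can pick $\nu\in\operatorname{int}P^+$. Define

$$\mu_t:=\mu+t\nu,\qquad\Pi_tp:=p-\frac{\langle\mu_t,p\rangle}{\langle\mu_t,p_0\rangle}p_0,\qquad B_tv:=\Pi_t\Big(Av+t\sum_{l=1}^j\ell_l(v)p_l\Big).$$

Then $B_t\to\Pi_0A=A$, and (4.6) holds. As $\ker\Pi_t=\mathbb Rp_0$, the independence of the $p_l$ modulo $\operatorname{im}A$ gives $\ker B_t=Y_+$.

*Case 3: $\kappa<\operatorname{ind}\mu\le\widetilde\kappa$.* Here $K=\{0\}$ and $\operatorname{ind}\mu=\dim\ker A=r-1$. Put $\widehat\mu:=-\mu$, $\mu_t:=\mu$ and $\Theta_0:=\{0\}$. Since $q_{\widehat\mu}$ is positive definite on $\ker A$, the functional $\widehat\mu$ satisfies (4.1) at $(\bar x,\bar y)$ with $P_0=\{0\}$.

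Choose $p_1,\dots,p_{r-1}\in\ker\mu$ independent modulo $\operatorname{im}A$, and $\ell_1,\dots,\ell_{r-1}\in Y^*$ restricting to a basis of $(\ker A)^*$. Then $B_tv:=Av+t\sum_l\ell_l(v)p_l$ is injective and satisfies (4.6).

*Step 2: realizing the perturbation in the given family.* By the Lyusternik–Graves theorem, a $C^1$ mapping between Banach spaces with a surjective derivative at a point is metrically regular there [15, Theorem 1.57]. Hence (T) provides

$$(x_t,z_t,(y_{it},R_{it},S_{it})_i)\to(\bar x,\bar z,(\bar y_i,0,0)_i)\quad\text{as }t\downarrow0$$

such that

$$\Phi_1(x_t,y_{1t})=(z_t,0),\qquad(I+R_{1t})\nabla_y\Phi_1(x_t,y_{1t})(I+S_{1t})=B_t,$$

$$\Phi_i(x_t,y_{it})=(z_t+t\theta,0),\qquad(I+R_{it})\nabla_y\Phi_i(x_t,y_{it})(I+S_{it})=A_i\quad(i\ge2).$$

Define

$$\mu_t':=(I+R_{1t})^*\mu_t,\qquad\widehat\mu_t:=(I+R_{1t})^*\widehat\mu,\qquad\bar\mu_{it}:=(I+R_{it})^*\bar\mu_i\quad(i\ge2).$$

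Each of these annihilates the range of the corresponding $\nabla_y\Phi_i(x_t,y_{it})$.

The operator $(I+R_{it})^*$ preserves $L_i$, and $\operatorname{ri}F_i$ is open in $L_i$. So for small $t$ we have $\bar\mu_{it}\in P_i^+$, and in Cases 1 and 2 also $\widehat\mu_t,\mu_t'\in P^+$. In Case 2, moreover,

$$\mu_t'=(I+R_{1t})^*\mu+t(I+R_{1t})^*\nu\in F_1+\operatorname{int}P^+\subset\operatorname{int}P^+.\tag{4.7}$$

In Case 3 there is no sign requirement, since $P_0^+=V^*$.

*Step 3: only $y_{1t}$ matters near $(x_t,z_t)$.* Let $U_1$ be the neighborhood from Lemma 4.2 for $(\bar x,\bar y_1,\widehat\mu)$ and $\Theta_0$. For $i\ge2$ let $U_i$ be the one for $(\bar x,\bar y_i,\bar\mu_i)$ and $\Theta$. Shrink these so that (A2) applies on them. They do not depend on $t$.

Fix a small $t$. Consider any sequence $(x,z)\to(x_t,z_t)$, and points $y\in G(x)$ with $z\in f(x,y)+\Theta_0$. By (A1), eventually $(x,y)\in\bigcup_iU_i$.

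Suppose that $(x,y)\in U_i$ along a subsequence, for some $i\ge2$. Apply (4.2) with $(x',y',\mu')=(x_t,y_{it},\bar\mu_{it})$ and $z'=z_t+t\theta$. In the limit,

$$t\langle\bar\mu_{it},(\theta,0)\rangle\le Ct^2\|\theta\|^2.$$

This is false for small $t$, because $\langle\bar z_i^*,\theta\rangle>0$. Hence $(x,y)\in U_1$ eventually. Now (4.2) with $(x',y',\mu')=(x_t,y_{1t},\widehat\mu_t)$ shows that $y\to y_{1t}$.

*Step 4: $\mu_t'$ generates a Fréchet normal.* We claim that $\mu_t'$ satisfies (4.1) at $(x_t,y_{1t})$, with constants depending on $t$. Put $A_t':=\nabla_y\Phi(x_t,y_{1t})$. In Case 1 the claim follows from (2.1) by continuity. In Case 3 it follows because $A_t'$ is injective and $\dim Y<\infty$.

In Case 2 we have $\ker A_t'=(I+S_{1t})Y_+$. For small $t$, the form $\langle\mu_t',\nabla^2_{yy}\Phi(x_t,y_{1t})\rangle$ is therefore coercive on $\ker A_t'$. By (4.7), $\operatorname{im}A_t'\cap(-P)=\{0\}$. As $A'_t$ has finite rank, there is $c_t>0$ with

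$$\operatorname{dist}(A_t'v,-P)\ge c_t\operatorname{dist}(v,\ker A_t')\quad\text{for all }v\in Y.$$

A bounded quadratic form that is coercive on a closed subspace becomes coercive on the whole space after adding a large multiple of the squared distance to that subspace. This proves the claim.

Apply Lemma 4.2 with $(x_0,y_0,\mu_0)=(x',y',\mu')=(x_t,y_{1t},\mu_t')$, and write $\mu_t'=(\zeta_t^*,\lambda_t')$. By Step 3, inequality (4.2) holds for all points of $\operatorname{gph}(\Sigma+\Theta_0)$ near $(x_t,z_t)$. Therefore

$$(\nabla_x\Phi(x_t,y_{1t})^*\mu_t',-\zeta_t^*)\in\widehat N((x_t,z_t);\operatorname{gph}(\Sigma+\Theta_0)).$$

Since $z_t\in\Sigma(x_t)$, this is also a Fréchet normal to $\operatorname{gph}\Sigma$. Letting $t\downarrow0$ gives (4.5). ∎

**Corollary 4.4.** (exactness of the first-order formula). *Let $s=1$ in Theorem 4.3, and let $z^*\in\Theta^*_>$. Then (1.2) is an equality if and only if every multiplier $(z^*,\lambda)\in M$ has index at most $\widetilde\kappa$. This is always so when $\dim Y\le\dim Z+\dim W-2$.*

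*Proof.* Since $\nabla h(\bar x,\bar y)$ is surjective, distinct multipliers with the same $z^*$ give distinct vectors $\nabla_x\Phi(\bar x,\bar y)^*\mu$. The first assertion thus follows from (4.3). The dimension condition gives $\dim\ker A\le r-2$. ∎

## 5. CODERIVATIVES OF FRONTIER MAPS IN SPECIAL CLASSES OF PROBLEMS

Let $X$ and $Y$ be finite-dimensional, and consider the *functional constraints*

$$G(x):=\{y\mid\varphi_l(x,y)\le0\ \ (l\le m),\quad\varphi_l(x,y)=0\ \ (m<l\le m')\}.\tag{5.1}$$

At a solution $\bar y_i$, let $h_i$ consist of the active constraints, and let $K_i$ be the corresponding product of copies of $\mathbb R_+$ and $\{0\}$.

**Theorem 5.1.** (generic problems with functional constraints). *Let $\Theta$ be polyhedral. There is a residual, hence dense, set of data $(f,\varphi)\in C^\infty(X\times Y;Z\times\mathbb R^{m'})$ in the Whitney topology with the following property. Formulas (4.3) and (4.4) hold at every $(\bar x,\bar z)\in\operatorname{gph}\mathcal P$ such that $G$ is locally bounded at $\bar x$ and* (S) *holds at each $y\in G(\bar x)$ with $f(\bar x,y)=\bar z$.*

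*Proof.* At such a point the solutions with value $\bar z$ form a compact set. Each is isolated by (4.2), so there are finitely many. Local boundedness, continuity of the data and $\bar z\in\mathcal P(\bar x)$ then give (A1), while (A2) is clear. It remains to obtain (T).

Fix a set of active constraints and the span $L$ of a face of the corresponding cone $P^+$. There are finitely many such choices. The group

$$\{(R,S)\in GL(V)\times GL(Y)\mid R^*L=L\}$$

acts on $\mathcal L(Y,V)$ by $A\mapsto RAS^{-1}$. Its orbits are determined by the dimensions of $\operatorname{im}A$ and $\operatorname{im}A\cap L^\perp$, so there are finitely many. Each orbit is semialgebraic and homogeneous, hence an embedded submanifold. Its tangent space at $A$ is

$$\{RA+AS\mid R^*L\subset L,\ S\in\mathcal L(Y)\}.$$

Choose $s$, and for each $i\le s$ choose an active set, a subspace $L_i$ and an orbit. In the space of $s$-fold 1-jets at distinct points $(x_i,y_i)$, the following conditions define a submanifold:

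- the points $x_i$ coincide;
- the values of $f$ coincide;
- $h_i=0$ for each $i$;
- $\nabla_y\Phi_i$ lies in the chosen orbit for each $i$.

By the multijet transversality theorem [8, Chapter II, Theorem 4.13], the data whose multijet is transversal to a given submanifold form a residual set. Intersect these sets over the countably many choices. By the description of the tangent spaces, transversality for the choice that corresponds to $(\bar x,\bar y_1,\dots,\bar y_s)$ is exactly (T). ∎

**Example 5.2.** (the first-order estimate and the two frontiers). Let $Y=Z=\mathbb R^2$, $\Theta=\mathbb R^2_+$, $x=(u,B)\in\mathbb R\times\mathbb R^{3\times2}$, and

$$(f,h)(x,y):=(-y_1^2,\,-y_2^2,\,y_1^2+y_2^2+u)+By.$$

At the origin $A=0$, $r=3$, and $q_\mu(v)=2(\lambda-z_1^*)v_1^2+2(\lambda-z_2^*)v_2^2$. For both $K=\mathbb R_+$ and $K=\{0\}$, Theorem 4.3 applies with $\bar\mu=(1,1,2)$. Let $z_1^*,z_2^*>0$.

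For the constraint $h\le0$ we obtain

$$D^*\mathcal F(0,0)(z^*)=D^*\mathcal P(0,0)(z^*)=\{(\lambda,0)\mid\lambda\ge\min\{z_1^*,z_2^*\}\}.$$

Estimate (1.2) allows every $\lambda\ge0$, whereas requiring a positive semidefinite Hessian would leave only $\lambda\ge\max\{z_1^*,z_2^*\}$. There is no upper Lipschitzian selection, since for $B=0$ and $u<0$ every efficient solution has norm $\sqrt{-u}$.

For the constraint $h=0$ the solution is exceptional. The coderivative of $\mathcal P$ is unchanged, but $D^*\mathcal F(0,0)(z^*)=\mathbb R\times\{0\}$.

**Example 5.3.** (quadratic growth cannot replace (S)). Let $Y=\mathbb R^2$, $Z=\mathbb R^3$, $X=\mathbb R^{3\times2}$, $G\equiv Y$, and

$$f(x,y):=xy-Q(y),\qquad Q(y):=(y_1^2,y_2^2,y_1y_2).$$

Consider the open convex cone $\Omega:=\{z\mid z_1,z_2,z_3>0,\ z_1z_2>z_3^2\}$. Choose increasing polyhedral cones $\Theta_j$ with $\Theta_j\setminus\{0\}\subset\Omega$ and $\bigcup_j\operatorname{int}\Theta_j=\Omega$.

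For each $j$ we have the quadratic growth $\operatorname{dist}(f(0,y),-\Theta_j)\ge c_j\|y\|^2$ with $c_j>0$. Conditions (A1), (A2), (R) and (T) hold at the origin. The dual interior direction $z^*=(0,0,1)$ is a multiplier of index $1=r-2$, so (4.3) would give $D^*\mathcal P(0,0)(z^*)=\{0\}$. We show that this coderivative is empty for large $j$.

Otherwise, for infinitely many $j$, Lemma 3.1 gives a Fréchet normal $(x_j^*,-z_j^*)$ to $\operatorname{gph}\mathcal E$ at a Pareto point $(x_j,f(x_j,y^j))$, with $z_j^*\to z^*$. Put $B_j:=\nabla_yf(x_j,y^j)$. By (3.3) we have $B_j^*z_j^*=0$, and $B_j\ne0$ for large $j$ because $q_{z^*}$ is indefinite. Efficiency and homogeneity give

$$Q(v)-\tau B_jv\notin\operatorname{int}\Theta_j\quad\text{for all }v\in\mathbb R^2,\ \tau\in\mathbb R.$$

Normalizing $B_j$ and passing to a limit, we find a nonzero matrix $B$ with rows $b_1,b_2,0$ such that $Q(v)-\tau Bv\notin\Omega$ for all $v,\tau$. For $v_1v_2>0$ and small $|\tau|$ this means

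$$(v_1^2-\tau b_1(v))(v_2^2-\tau b_2(v))\le v_1^2v_2^2.$$

Hence $b_1(v)v_2^2+b_2(v)v_1^2=0$ on an open set. Comparing coefficients gives $B=0$, a contradiction.

**Remark 5.4.** (on the hypotheses in [11]). Convexity of $\Theta$ cannot simply be omitted, even from (1.2). Let $\Theta$ be the union of the two nonnegative half-axes in $\mathbb R^2$, let $f(x,y)=y$, and let

$$G(x)\equiv\{(t,t)\mid-1\le t\le0\}\cup\{y\mid y_1+y_2=-3\}.$$

Then $\mathcal F(x)$ consists of the line and the two endpoints of the segment, and the domination property $\mathcal F+\Theta=\Sigma+\Theta$ holds. At $\bar z=0$ and for $z_1^*,z_2^*>0$, the left side of (1.2) is $\{0\}$ and the right side is empty.

Also, the selection in [11, Theorem 3.4] has to be understood as a function of the pair $(x,z)$. For $f(x,y)=(y^2,-y^2)$, $G\equiv\mathbb R$ and $\Theta=\mathbb R^2_+$, the constant $y=0$ is a selection of efficient solutions in $x$. Yet $D^*\mathcal F(0,0)(z^*)$ is empty for $0<z_1^*<z_2^*$, while the right side of (1.2) is $\{0\}$.

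**Remark 5.5.** (Lipschitzian stability of profile maps). Let $\dim X<\infty$ in Theorem 4.3. By (A1), $\operatorname{gph}\mathcal E$ is closed around $(\bar x,\bar z)$. The coderivative criterion [19, Theorem 9.40] says that $\mathcal E$ is Lipschitz-like around this point if and only if $D^*\mathcal E(\bar x,\bar z)(0)=\{0\}$, and that the exact bound is the coderivative norm.

By (4.4) and the surjectivity of $\nabla h_i(\bar x,\bar y_i)$, this property holds *if and only if* every nonzero multiplier $(0,\lambda)\in M_i$ has index greater than $\kappa_i$, for every $i$. In that case

$$\operatorname{lip}\mathcal E(\bar x,\bar z)=\sup\Big\{\|x^*\|\ \Big|\ x^*\in\bigcup_i\mathcal M_i(z^*;\kappa_i),\ \|z^*\|\le1\Big\}.$$

For the frontier maps themselves, (4.3) covers dual interior directions only, and we make no claim at $z^*=0$.
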